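# GENERIC DENSITY OF SUPER EFFICIENT POINTS WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Zhuang proved that the super efficient points of a weakly compact set are norm-dense in its efficient points when the ordering cone has a bounded base. We show that compactness is needed only in exceptional cases. For an arbitrary separable set, density holds for all but countably many Henig dilations of such a cone. For a separable closed convex set in a Banach space, it holds for the cone itself after a generic rank-one perturbation of the criteria. For a bounded set in $\mathbb R^n$ and almost every dilation, each efficient point lies within $\delta$ of a point whose super efficiency constant is $O(\delta^{1-n}\log^2(1/\delta))$. The exponent is best possible, even for convex bodies.

## 0. Introduction

A decision judged by several criteria is *efficient* if no alternative improves on it. Such a decision may still be unsatisfactory, because an alternative may offer a gain out of all proportion to the accompanying loss. Proper efficiency excludes this [Geoffrion 1], [Henig 1]. Its quantitative form is the *super efficiency* of [Borwein-Zhuang], in which a single constant bounds all trade-offs. One then needs to know that little is lost by passing to the smaller class, that is, that it is dense in the efficient set.

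Results of this kind begin with [Arrow 1]. For weakly compact convex sets, norm density was obtained in [Jahn 1] and [Petschke 1]. Borwein and Zhuang removed convexity: in a Banach space whose ordering cone has a bounded base, the super efficient points of a weakly compact set are dense in its efficient points. Later work has varied the hypotheses, using dentability, asymptotic compactness or weak compactness of a section; see [Gong 1], [Fu 1], [Bednarczuk-Song], [Göpfert 1], [Newhall-Goodrich], [García-Castaño 1] and their references. For a prescribed cone some hypothesis is unavoidable. A closed hyperplane may consist of efficient points none of which is super efficient [Borwein-Zhuang, Example 2.8]. Without a bounded base, even the points supported by strictly positive functionals can fail to be dense, for a weakly compact convex body in $l_2$ [Daniilidis 1].

Our purpose is to show that these failures are rare. In §2 we consider an arbitrary map from a separable metric space of decisions into a normed space, and a cone with a bounded base. For all but countably many dilations of the cone, the super efficient decisions are dense in the efficient ones. No compactness, closedness, continuity or convexity is used. For unbounded bases the same is true of Henig efficiency.

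In §3 we keep the cone and perturb the criteria by an operator of rank one. The main result is that for a separable closed convex set in a Banach space, and any cone with a bounded base, density holds for a generic perturbation. This covers the natural order of $L_1$. Examples show that neither convexity nor boundedness of the base can be omitted. In §4 we obtain, for bounded sets in finite dimensions and almost every dilation, a rate of density with the best possible exponent.

The counting argument of §2 is a form of the classical fact that a real function on a separable metric space has only countably many local extreme values. It is close in spirit to the generic continuity theorem of [Fort 1] and the monotonicity method of [Struwe 1]. For the main result of §3 monotonicity is not available, and we use convex series [Jameson 1] and the theorem of [Brøndsted-Rockafellar] instead.

## 1. Preliminaries

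Throughout, $X$ is a real normed space with closed unit ball $B$, and $C\subset X$ is nonempty. We minimize. By a *base* we mean a nonempty closed convex set $\Theta$ with $0\notin\Theta$. It orders $X$ through the pointed convex cone $S=\operatorname{cone}(\Theta)$, which is closed if $\Theta$ is bounded. We put
$$d(\Theta):=\inf_{\theta\in\Theta}\|\theta\|>0,\qquad R(\Theta):=\sup_{\theta\in\Theta}\|\theta\|.$$

Our notation is as follows.

(1) $\operatorname{cone}(A):=\{\lambda a\mid\lambda\ge0,\ a\in A\}$ and $A^+:=\{\phi\in X^*\mid\phi(a)\ge0\text{ for all }a\in A\}$.

(2) $E(C,\Theta)$ is the set of *efficient* points, those $x\in C$ with $(C-x)\cap-S=\{0\}$. Equivalently, $\operatorname{cone}(C-x)\cap-\Theta=\varnothing$.

(3) A point $x\in C$ is *super efficient with constant $M$* if
$$c\in C,\quad c-x\le_S y\quad\Longrightarrow\quad\|c-x\|\le M\|y\|.$$
$SE(C,\Theta)$ is the set of points for which some such $M$ exists.

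(4) For $0\le\varepsilon<d(\Theta)$, the base $\Theta_\varepsilon:=\operatorname{cl}(\Theta+\varepsilon B)$ is the *Henig dilation* of $\Theta$.

(5) The *margin* of $x\in C$ is
$$m(x,\Theta):=\inf\{\|k+\theta\|\mid k\in\operatorname{cone}(C-x),\ \theta\in\Theta\}.$$
The points of positive margin are the *Henig efficient* points. They form the set $HE(C,\Theta)$.

The next proposition is essentially contained in §§2 and 3 of [Borwein-Zhuang]. We include the proof because we need the constants.

**Proposition 1.1.** *Let $\Theta$ be a base, $x\in C$, $m:=m(x,\Theta)$ and $0\le\varepsilon<d(\Theta)$.*

(1) $m(x,\Theta_\varepsilon)=\max\{m-\varepsilon,0\}$.

(2) *If $m>\varepsilon$ then $x\in E(C,\Theta_\varepsilon)$. If $x\in E(C,\Theta_\varepsilon)$ then $m\ge\varepsilon$.*

(3) *If $x$ is super efficient with constant $M$, then $m\ge d(\Theta)/(1+M)$. If $\Theta$ is bounded and $m>0$, then $x$ is super efficient with constant $1+R(\Theta)/m$. Thus $SE(C,\Theta)=HE(C,\Theta)$ for bounded $\Theta$.*

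(4) *If $\phi\in(C-x)^+$ and $\|\phi\|\le1$, then $m\ge\inf\phi(\Theta)$. If $C+S$ is convex and $m>0$, there is $\phi\in(C-x)^+$ with $\inf\phi(\Theta)>0$.*

(5) *An automorphism $T$ of $X$ maps $E(C,\Theta)$ onto $E(TC,T\Theta)$ and $HE(C,\Theta)$ onto $HE(TC,T\Theta)$.*

*Proof.* Write $K:=\operatorname{cone}(C-x)$, so that $m=\operatorname{dist}(0,K+\Theta)$. Assertions (1) and (5) are immediate.

(2) If $m>\varepsilon$, then $K$ misses $-\Theta_\varepsilon$ by (1). If $m<\varepsilon$, then $K$ meets $-(\Theta+\varepsilon B)$.

(3) Suppose $x$ has constant $M$, and let $y=k+\theta$ with $k\in K$ and $\theta\in\Theta$. Then $k\le_S y$, so $\|k\|\le M\|y\|$ and $d(\Theta)\le\|\theta\|\le(1+M)\|y\|$. Conversely, let $c-x=y-\lambda\theta$ with $\lambda\ge0$. Then $\|y\|\ge\lambda m$, and so
$$\|c-x\|\le\|y\|+\lambda R(\Theta)\le(1+R(\Theta)/m)\|y\|.$$

(4) The first assertion follows from $\|k+\theta\|\ge\phi(k+\theta)\ge\phi(\theta)$. For the second, the cone $K':=\operatorname{cone}(C+S-x)$ is convex. Each element of $S+\Theta$ has the form $\lambda\theta$ with $\lambda\ge1$, so $K'+\Theta$ misses the open ball of radius $m$ about $0$. Separation gives $\phi$ with $\phi\ge m$ on $K'+\Theta$. Hence $\phi\ge0$ on $K'$ and $\phi\ge m$ on $\Theta$. $\square$

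## 2. Density theorems for dilated cones

We work with decisions rather than with their outcomes, as this gives a stronger conclusion at no cost.

**Definition 2.1.** A *problem* is any map $F$ from a nonempty separable metric space $Z$ into $X$. We put $C:=F(Z)$, and call a decision $z\in Z$ efficient, Henig efficient or super efficient when $F(z)$ is such a point of $C$. A base is *exceptional* for the problem if the Henig efficient decisions are not dense in the set of efficient decisions.

A separable set $C\subset X$ is regarded as a problem by taking $F$ to be the inclusion. For bounded bases, "Henig efficient" may be read as "super efficient" throughout.

**Lemma 2.2.** *The exceptional bases of a problem can be covered by countably many classes such that, whenever $\Theta$ and $\Theta'$ belong to the same class,*
$$E(C,\Theta')\not\subset HE(C,\Theta).$$

*Proof.* Let $U_1,U_2,\dots$ be open subsets of $Z$ such that every open set is a union of some of them. Let the $k$th class consist of the bases for which $U_k$ contains an efficient decision but no Henig efficient decision. Every exceptional base lies in some class. If $\Theta$ and $\Theta'$ lie in the $k$th class, then $U_k$ contains a decision that is efficient for $\Theta'$. That decision is not Henig efficient for $\Theta$. $\square$

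**Theorem 2.3.** *For any problem and any base $\Theta$, the dilation $\Theta_\varepsilon$ is exceptional for at most countably many $\varepsilon\in[0,d(\Theta))$. For every other $\varepsilon$ the following hold in the order defined by $\Theta_\varepsilon$.*

(1) *If $\Theta$ is bounded, the super efficient decisions are dense in the efficient decisions.*

(2) *If $C+S$ is convex, the decisions which minimize $\phi\circ F$ for some $\phi\in X^*$ with $\inf\phi(\Theta_\varepsilon)>0$ are dense in the efficient decisions.*

*Proof.* If $\varepsilon<\varepsilon'$, Proposition 1.1(1) and (2) give
$$E(C,\Theta_{\varepsilon'})\subset\{x\in C\mid m(x,\Theta)>\varepsilon\}=HE(C,\Theta_\varepsilon).$$
So each class of Lemma 2.2 contains $\Theta_\varepsilon$ for at most one $\varepsilon$. Now apply Proposition 1.1(3) and (4), noting that $C+\operatorname{cone}(\Theta_\varepsilon)$ is convex when $C+S$ is. $\square$

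Part (2) is an Arrow-Barankin-Blackwell theorem which requires neither compactness nor a bounded base. The lemma also shows that a typical cone with bounded base is not exceptional.

**Theorem 2.4.** *Let $X$ be a Banach space, and give the set $\mathcal B$ of bounded bases the Hausdorff metric. For any problem, the exceptional bases form a meagre subset of the Baire space $\mathcal B$.*

*Proof.* The set $\mathcal B$ is open in the complete metric space of nonempty closed bounded convex sets, so it is a Baire space. Let $\Theta\in\mathcal B$ belong to a class $\mathcal N$ of Lemma 2.2, and let $0<r<d(\Theta)/2$. Suppose $\Theta'\in\mathcal B$ is within $r/2$ of $\Theta_r$. Comparison of support functions shows that $\Theta'\supset\Theta_{r/2}$. Hence
$$E(C,\Theta')\subset E(C,\Theta_{r/2})\subset HE(C,\Theta),$$
and $\Theta'\notin\mathcal N$. Thus every neighbourhood of $\Theta$ contains a ball which misses $\mathcal N$, and $\mathcal N\cap\mathcal B$ is nowhere dense. $\square$

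The following example shows that the exceptional values in Theorem 2.3 can be dense, and that separability is needed. Both phenomena occur for closed bounded convex sets.

**Example 2.5.** Let $\Gamma$ be a nonempty subset of $[1/2,1)$, and let $X$ be the $l_1$-space over the disjoint union of $\{0\}$, $\Gamma$ and $\Gamma\times\mathbb N$. Write its points as $(s,a,b)$. Take $\Theta:=\{e_0\}$. For $0<\varepsilon<1$ we have $\Theta_\varepsilon=e_0+\varepsilon B$, and
$$\operatorname{cone}(\Theta_\varepsilon)=\{(s,a,b)\mid\|a\|+\|b\|\le\varepsilon s\}.$$
Let $C$ be the closed bounded convex set defined by
$$a\ge0,\quad b\ge0,\quad\sum_\gamma a_\gamma=1,\quad\sum_n b_{\gamma,n}\le a_\gamma\ \ (\gamma\in\Gamma),\quad s=-\sum_{\gamma,n}\frac{n}{n+1}\,\frac{b_{\gamma,n}}{\gamma}.$$
We claim that $SE(C,\Theta_\gamma)$ is not dense in $E(C,\Theta_\gamma)$ for any $\gamma\in\Gamma$.

First, $e_\gamma\in E(C,\Theta_\gamma)$. Indeed, let $x=(s,a,b)\in C$ satisfy $e_\gamma-x\in\operatorname{cone}(\Theta_\gamma)$, and put $\rho:=1-a_\gamma$. Then
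$$2\rho+\|b\|\le-\gamma s\le\sum_n\frac n{n+1}b_{\gamma,n}+2\gamma\rho.$$
This forces $\rho=0$ and $b=0$, so $x=e_\gamma$.

Next, let $x=(s,a,b)\in C$ with $\|x-e_\gamma\|<1$. Then $\sum_n b_{\gamma,n}<a_\gamma$, so $\gamma e_{\gamma,n}-\frac n{n+1}e_0$ lies in $\operatorname{cone}(C-x)$ for every $n$. Adding $e_0-\gamma e_{\gamma,n}\in\Theta_\gamma$ shows that $m(x,\Theta_\gamma)=0$. This proves the claim.

If $\Gamma$ is countable, then $X$ is $l_1(\mathbb N)$. If $\Gamma=[1/2,1)$, then $C$ is not separable, and density fails for every dilation of the base $\Theta_{1/2}$. $\square$

## 3. Density theorems for a fixed cone

A dilation changes the shape of the cone, and one often wishes to retain the natural order of $X$. In this section we fix a closed convex cone $S\ne\{0\}$ and a functional $f\in X^*$ which is strictly positive on $S\setminus\{0\}$. We use the base
$$\Theta:=\{s\in S\mid f(s)=1\}.$$
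If $S$ has a bounded base, $f$ can be chosen so that $\Theta$ is bounded. We perturb the criteria by the operators
$$T_vx:=x+f(x)v,\qquad v\in V:=\{v\in X\mid f(v)>-1\}.$$
In $\mathbb R^n$ this includes the familiar device of adding to each criterion a small multiple of the sum of all of them; see for instance [Kaliszewski 1].

Put $v^*:=-v/(1+f(v))$. The map $v\mapsto v^*$ is a homeomorphism of $V$ onto itself and is its own inverse. Direct calculation gives
$$T_v^{-1}=T_{v^*},\qquad T_v^{-1}\Theta=\Theta+v^*.$$
We call $v\in V$ *exceptional* if $\Theta$ is exceptional for the perturbed problem $T_v\circ F$. By Proposition 1.1(5), this happens exactly when $\Theta+v^*$ is exceptional for $F$.

We begin with two cases in which Lemma 2.2 still applies. Neither requires a bounded base.

**Theorem 3.1.** *Let a problem be given.*

(1) *If $\operatorname{int}S\ne\varnothing$, the set of exceptional vectors is meagre. It meets each line parallel to a vector of $\operatorname{int}S$ in at most countably many points.*

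(2) *Suppose $C+S$ is convex with nonempty interior, and $e\in S$ satisfies $\phi(e)>0$ for all nonzero $\phi\in S^+$. Then $te$ is exceptional for at most countably many $t\ge0$.*

*Proof.* (1) Let $v,w\in V$ with $w-v\in\operatorname{int}S$, and put $\alpha:=1/(1+f(v))$. Choose $r>0$ with $\alpha(w-v)+rT_wB\subset S$. If $y\in\Theta+v^*$, then $f(y)=\alpha$ and $T_vy\in\Theta$. So for $b\in B$,
$$T_w(y+rb)=T_vy+\alpha(w-v)+rT_wb\in\Theta+S\subset S\setminus\{0\}.$$
If $m(x,\Theta+v^*)<r$, then some $\lambda(x-c)$ with $\lambda\ge0$ and $c\in C$ has the form $y+rb$. Hence $x\notin E(C,\Theta+w^*)$. We have shown that
$$E(C,\Theta+w^*)\subset HE(C,\Theta+v^*).$$
By Lemma 2.2, the exceptional vectors are covered by countably many sets $N$ with $(N+\operatorname{int}S)\cap N=\varnothing$. Such a set is nowhere dense, because $0$ lies in the closure of $\operatorname{int}S$. It meets each of the lines in question at most once.

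(2) We have $\Theta+(te)^*=\Theta-\kappa(t)e$, where $\kappa(t):=t/(1+tf(e))$ is strictly increasing. Let $0\le s<t$ and $x\in E(C,\Theta-\kappa(t)e)$.

The cone $S':=T_{te}^{-1}S$ contains $S$, so $C+S'$ is convex with nonempty interior. Being efficient for $S'$, the point $x$ is not interior to $C+S'$. Hence there is a nonzero $\phi\in(C-x)^+\cap(S')^+$. In particular $\phi\in S^+$, so $\phi(e)>0$, and
$$\inf\phi(\Theta-\kappa(s)e)\ge(\kappa(t)-\kappa(s))\phi(e)>0.$$
Thus $x\in HE(C,\Theta-\kappa(s)e)$ by Proposition 1.1(4). Lemma 2.2 completes the proof. $\square$

Part (1) applies to the natural orders of $\mathbb R^n$, $C[0,1]$ and $l_\infty$. Part (2) applies to convex bodies in $c_0$, $l_p$ and $L_p[0,1]$ for $1\le p<\infty$, with $e$ any strictly positive element. In particular, the failure found in [Daniilidis 1] disappears for all but countably many $t>0$.

For a general convex set in $L_1$ there are no interior points to work with, and an efficient point need not be supported by any functional. We replace interiority by completeness. The first step is a standard property of convex series [Jameson 1].

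**Lemma 3.2.** *Let $A_1$ and $A_2$ be closed convex subsets of a Banach space, with $A_2$ bounded. If $0$ is interior to $\operatorname{cl}(A_1+A_2)$, then $0\in A_1+A_2$.*

*Proof.* Let $rB\subset\operatorname{cl}(A_1+A_2)$ and $y_0:=0$. Given $y_{k-1}$ with $\|y_{k-1}\|\le r/2$, choose $a_k\in A_1$ and $b_k\in A_2$ so that
$$y_k:=2y_{k-1}+a_k+b_k$$
has norm at most $r/2$. The sequences $(a_k+b_k)$ and $(b_k)$ are bounded, hence so is $(a_k)$. Therefore $\sum2^{-k}a_k$ and $\sum2^{-k}b_k$ converge to points of $A_1$ and $A_2$. Their sum is $\lim2^{-k}y_k=0$. $\square$

We shall use the theorem of [Brøndsted-Rockafellar] in the following form. Let $C$ be a closed convex subset of a Banach space, let $\gamma,\delta>0$, and let $x_0\in C$ and $\phi\in X^*$ satisfy $\phi(x_0)\le\inf\phi(C)+\gamma$. Then there are $x\in C$ and $\psi\in(C-x)^+$ with
$$\|x-x_0\|\le\delta,\qquad\|\psi-\phi\|\le\gamma/\delta.\tag{3.1}$$

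**Proposition 3.3.** *Let $C$ be a closed convex subset of a Banach space, $\Lambda$ a bounded base, $x_0\in E(C,\Lambda)$ and $0<\delta<d(\Lambda)$. Then there are $u\in X$ and $x\in SE(C,\Lambda+u)$ with $\|u\|<\delta$ and $\|x-x_0\|\le\delta$.*

*Proof.* Put $R:=R(\Lambda)+\delta$, choose $\lambda>R/\delta$, and let
$$D:=\lambda(C-x_0)+\Lambda.$$
Since $x_0$ is efficient, $0\notin D$. By Lemma 3.2 there is $u$ with $\|u\|<\delta$ and $-u\notin\operatorname{cl}D$. Choose $\phi\in X^*$ with $\inf\phi(D+u)>0$. This says that
$$\beta:=\inf\phi(\Lambda+u)>\lambda\bigl(\phi(x_0)-\inf\phi(C)\bigr)\ge0.$$
Take $x$ and $\psi$ as in (3.1), with $\gamma:=\beta/\lambda$. Then
$$\inf\psi(\Lambda+u)\ge\beta-\frac{R\beta}{\lambda\delta}>0.$$
By Proposition 1.1(3) and (4), $x\in SE(C,\Lambda+u)$. $\square$

We have no lower bound for $\beta$. The proof works because the error in $\psi$ is proportional to $\beta$. We can now prove the main result of this section.

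**Theorem 3.4.** *Let $X$ be a Banach space, let $\Theta$ be bounded, and let $C$ be any separable closed convex subset of $X$. Then*
$$SE(T_vC,\Theta)\ \text{ is norm-dense in }\ E(T_vC,\Theta)$$
*for all $v\in V$ outside a countable union of boundaries of closed convex sets. In particular the exceptional vectors form a meagre set. Moreover, for every $v$ outside a meagre subset of $X$, the vector $tv$ is exceptional for at most countably many real $t$.*

*Proof.* Let $U_1,U_2,\dots$ be relatively open subsets of $C$ such that every relatively open set is a union of some of them. Let $Q_k$ be the set of all $v\in X$ such that
$$(1+f(v))\inf\phi(\Theta)\le\phi(v)\qquad\text{for all }x\in U_k\text{ and }\phi\in(C-x)^+.$$
Each of these inequalities is affine in $v$, so $Q_k$ is closed and convex. For $v\in V$ we have
$$\inf\phi(\Theta+v^*)=\frac{(1+f(v))\inf\phi(\Theta)-\phi(v)}{1+f(v)}.$$
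Hence, by Proposition 1.1(3) and (4), for $v\in V$,
$$v\in Q_k\iff U_k\cap SE(C,\Theta+v^*)=\varnothing.\tag{3.2}$$

Let $v$ be exceptional. Then there is $k$ such that $v\in Q_k$ while $U_k$ contains a point $x_0\in E(C,\Theta+v^*)$. Proposition 3.3, applied to $\Lambda:=\Theta+v^*$, yields $u_j\to0$ and $x_j\to x_0$ with
$$x_j\in SE(C,\Theta+v^*+u_j).$$
For large $j$ we have $x_j\in U_k$ and $v^*+u_j\in V$. By (3.2), $v_j:=(v^*+u_j)^*$ does not belong to $Q_k$. Since $v_j\to v$, the vector $v$ lies in the boundary $\partial Q_k$. The boundary of a closed set is nowhere dense, so the first two assertions follow.

Finally, suppose that $tv$ is exceptional for uncountably many $t$. Then for some $k$ there are $t_1<t_2<t_3$ with $t_iv\in\partial Q_k$. For $t_1<t<t_3$ the point $tv$ belongs to $Q_k$. It is not an interior point, since otherwise $t_2v$ would be one by convexity. Taking $t$ rational and nonzero, we find that $v$ belongs to the meagre set
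$$\bigcup\{q^{-1}\partial Q_k\mid k\in\mathbb N,\ q\in\mathbb Q\setminus\{0\}\}.\qquad\square$$

For example, let $C$ be any closed convex subset of $L_1[0,1]$ with its natural order. For a generic $v$ and all but countably many small $t$, the super efficient points of $\{x+t(\int x)v\mid x\in C\}$ are dense in its efficient points.

Our next proposition shows that convexity cannot be dropped from Theorem 3.4. In a separable Banach space it is a converse to Theorem 3.1(1): the exceptional vectors are meagre for every closed set if and only if $S$ has nonempty interior.

**Proposition 3.5.** *If $X$ is separable and $\operatorname{int}S=\varnothing$, there is a closed countable set for which every $v\in V$ outside a meagre set is exceptional.*

*Proof.* Let $(a_n)$ be dense in the hyperplane $\{f=1\}$, and put
$$C:=\{0\}\cup\{-na_n\mid n\ge1\}.$$
Since $f(-na_n)=-n$, the set $C$ is closed and $0$ is isolated in it. The closure of $\operatorname{cone}(C)$ contains the half-space $\{f<0\}$. So $m(0,\Theta+v^*)=0$ for every $v\in V$.

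On the other hand, $0\in E(C,\Theta+v^*)$ unless $T_va_n=a_n+v$ belongs to $S$ for some $n$. Thus every $v\in V$ outside the meagre set $\bigcup_n(S-a_n)$ is exceptional. $\square$

The base in Theorem 3.4 must also be bounded, even if we ask only for Henig efficient points and $C$ is weakly compact.

**Example 3.6.** Let $X=l_2(\mathbb N)$ with its natural cone, and let $f=(f_n)\in l_2$ be strictly positive. Since $f_n\to0$, we can choose distinct indices $a(k)$ and $n(k,j)$, for $k,j\ge1$, with $f_{n(k,j)}\le4^{-j}$. The vectors
$$\psi_k:=e_{a(k)}+\frac1k\sum_j(-2)^{-j}e_{n(k,j)}$$
have disjoint supports. Let $Y$ be their orthogonal complement and $C:=Y\cap B$.

As $\Theta$ contains each $e_n/f_n$, no nonzero vector $\sum\lambda_k\psi_k$ is bounded below on $\Theta$. By separation, $Y+\Theta$ is dense in $X$. If $x\in C$ and $\|x\|<1$, then $\operatorname{cone}(C-x)=Y$. Hence $m(x,\Theta+v^*)=0$ for every $v\in V$.

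If $0\notin E(C,\Theta+v^*)$, there is a nonzero $y\in Y$ with $y+f(y)v\in S$. Then $f(y)>0$, and $v\in Y+S$. But $|y_{a(k)}|\le\|y\|/k$ for all $y\in Y$. So $Y+S$ is covered by the nowhere dense sets
$$\{x\mid x_{a(k)}\ge-N/k\text{ for all }k\},\qquad N=1,2,\dots.$$
Therefore every $v\in V$ outside a meagre set is exceptional. $\square$

## 4. Rates of density

We return to dilations of a bounded base $\Theta$. Super efficiency comes with a constant, so we may ask how large this constant must be to approximate the whole efficient set to a given accuracy.

**Definition 4.1.** Given a problem, $M_\varepsilon(\delta)$ is the infimum of the numbers $M\ge0$ with the following property: in the order defined by $\Theta_\varepsilon$, every efficient decision is at distance at most $\delta$ from a decision that is super efficient with constant $M$. It is $+\infty$ if there is no such $M$.

**Theorem 4.2.** *Let $\Theta$ be a bounded base, $d:=d(\Theta)$, $R:=R(\Theta)$ and $0\le a<d$. Suppose that the set of decisions efficient for $\Theta_a$ is nonempty and totally bounded. Let $N(\delta)$ be the least number of sets of diameter at most $\delta$ which cover it. Then for all $\delta,\eta>0$,*
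$$M_\varepsilon(\delta)\le1+(R+d)/\eta\tag{4.1}$$
*for every $\varepsilon\in[a,d)$ outside $N(\delta)$ intervals of length $\eta$. Consequently, for almost every $\varepsilon\in[a,d)$,*
$$M_\varepsilon(\delta)=O\bigl(N(\delta/2)\log^2(1/\delta)\bigr)\qquad(\delta\to0).$$

*Proof.* Take such a cover. For each member $U$ put
$$\tau_U:=\sup\{m(F(z),\Theta)\mid z\in U\}\le d.$$
Let $\varepsilon\in[a,d)$ lie outside all the intervals $[\tau_U-\eta,\tau_U]$, and let $z$ be efficient for $\Theta_\varepsilon$. Then $z$ is efficient for $\Theta_a$, so it belongs to some $U$. By Proposition 1.1(2) we have $\tau_U\ge\varepsilon$, and therefore $\tau_U>\varepsilon+\eta$. Thus $U$ contains a decision $z'$ with $m(F(z'),\Theta_\varepsilon)>\eta$. As $R(\Theta_\varepsilon)\le R+d$, Proposition 1.1(3) gives (4.1).

Now take $\delta=2^{-k}$ and $\eta=1/(k^2N(2^{-k}))$. The excluded set has measure at most $k^{-2}$. By the Borel-Cantelli lemma, almost every $\varepsilon$ satisfies
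$$M_\varepsilon(2^{-k})\le1+(R+d)k^2N(2^{-k})$$
for all large $k$. Both $M_\varepsilon$ and $N$ are nonincreasing functions of $\delta$, so the last assertion follows. $\square$

**Corollary 4.3.** *Let $\dim X=n<\infty$, let $\Theta$ be a bounded base, and let $C$ be any bounded set. For almost every $\varepsilon\in(0,d(\Theta))$,*
$$M_\varepsilon(\delta)=O\bigl(\delta^{1-n}\log^2(1/\delta)\bigr)\qquad(\delta\to0).$$

*Proof.* Fix $0<a<d(\Theta)$ and $\theta\in\Theta$. Let $P$ be a linear projection with kernel $\mathbb R\theta$. For $x,x'\in E(C,\Theta_a)$ write $x-x'=s\theta+P(x-x')$, where we may assume $s\ge0$. If $\|P(x-x')\|<as$, then $x-x'\in s\Theta_a$, contrary to the efficiency of $x$. Hence
$$\|x-x'\|\le(1+\|\theta\|/a)\,\|P(x-x')\|.$$
Since $P(C)$ is a bounded subset of a space of dimension $n-1$, we get $N(\delta)=O(\delta^{1-n})$. Apply Theorem 4.2, there being nothing to prove if $E(C,\Theta_a)$ is empty. Then let $a$ tend to $0$ along a sequence. $\square$

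We finish by showing that the exponent cannot be improved, even for convex bodies and dilations of the usual order.

**Theorem 4.4.** *Let $n\ge2$, give $\mathbb R^n$ the $l_1$-norm, and let $\Theta$ be the standard simplex, so that $S=\mathbb R^n_+$. Let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\to0$. There is a compact convex body $C$ such that*
$$\limsup_{\delta\to0}\frac{M_\varepsilon(\delta)}{\omega(\delta)\,\delta^{1-n}}=\infty\qquad\text{for every }\varepsilon\in(0,1).$$

*Proof.* Put $\nu:=n-1$, and let $|\cdot|$ be the Euclidean norm of $\mathbb R^\nu$. We shall choose a convex function $g$ on $\mathbb R^\nu$ with $g\le n/2$ on $[0,1]^\nu$, and take
$$C:=\{(-y,s)\mid y\in[0,1]^\nu,\ g(y)\le s\le n\}.$$
We need two estimates for the margin. Suppose that $g$ has gradient $\xi\in[0,1]^\nu$ at $y\in[0,1]^\nu$. Proposition 1.1(4), with $\phi=(\xi,1)$, gives
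$$m\bigl((-y,g(y)),\Theta\bigr)\ge\min_i\xi_i.\tag{4.2}$$
If $y_1<1$ and $g(y)\le s<n$, then $(-y-he_1,\ s+g(y+he_1)-g(y))\in C$ for small $h>0$. So $(-e_1,\xi_1)$ lies in the closure of $\operatorname{cone}(C-(-y,s))$. Adding $(e_1,0)\in\Theta$, we obtain
$$m\bigl((-y,s),\Theta\bigr)\le\xi_1.\tag{4.3}$$

*Case $n=2$.* Take $g(y):=y^2/2$, and let $\varepsilon+2\delta<1$. By (4.2), the point $(-y,g(y))$ with $y=\varepsilon+\delta$ is efficient for $\Theta_\varepsilon$. By (4.3), every $x\in C$ within $\delta$ of it has $m(x,\Theta_\varepsilon)\le2\delta$. Since $d(\Theta_\varepsilon)=1-\varepsilon$, Proposition 1.1(3) gives $1+M_\varepsilon(\delta)\ge(1-\varepsilon)/(2\delta)$, which suffices.

*Case $n\ge3$.* We cut many small facets into a paraboloid, arranging that their margins are evenly spaced. For $k\ge2$ let
$$W_k:=(1-2^{1-k},\,1-2^{-k})^{\nu-1}.$$
These cubes are disjoint. Choose a positive integer $q_k$ so large that $h_k:=2^{-k}/q_k$ and $\delta_k:=h_k/4$ satisfy $\omega(\delta_k)\le2^{-k\nu}$. Divide $W_k$ into $q_k^{\nu-1}$ cubes of side $h_k$. Index their centres $w_{k,j}$ by the residues $j$ modulo $q_k^{\nu-1}$, and put
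$$\eta_k:=h_k/q_k^{\nu-1}=2^{k(\nu-1)}h_k^\nu.$$

For each integer $j$ with $h_k\le j\eta_k\le1-2^{1-k}$, take the Euclidean ball with centre $p=(j\eta_k,w_{k,j})$ and radius $r_p:=h_k/3$. These balls lie in $(0,1)\times W_k$, and for a given $k$ their centres are at least $h_k$ apart. So all the balls are disjoint. Note that $p_1$ is the least coordinate of $p$.

The function
$$\ell_p(y):=\tfrac12\bigl(|y|^2+r_p^2-|y-p|^2\bigr)$$
is affine with gradient $p$. It exceeds $|y|^2/2$ exactly on the open ball with centre $p$ and radius $r_p$. Define
$$g(y):=\max\Bigl\{\tfrac12|y|^2,\ \sup_p\ell_p(y)\Bigr\}.$$
Then $g$ is convex, $g\le n/2$ on $[0,1]^\nu$, and $g=\ell_p$ on the ball about $p$.

Fix $\varepsilon\in(0,1)$. For all large $k$, some centre $p$ constructed at stage $k$ has $\varepsilon<p_1\le\varepsilon+\eta_k$. By (4.2), the point $(-p,g(p))$ is efficient for $\Theta_\varepsilon$. If $x=(-y,s)\in C$ is within $\delta_k$ of this point, then $s<n$ and $y$ is interior to the ball about $p$. So $m(x,\Theta_\varepsilon)\le\eta_k$ by (4.3). Proposition 1.1(3) now gives
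$$1+M_\varepsilon(\delta_k)\ge\frac{1-\varepsilon}{\eta_k}\ge(1-\varepsilon)\,4^{-\nu}\,2^k\,\omega(\delta_k)\,\delta_k^{-\nu}.$$
As $\eta_k\to0$, we have $M_\varepsilon(\delta_k)\to\infty$, and the theorem follows. $\square$

Observe that no rate holds for a prescribed cone. Take $n=2$ and a differentiable convex $g$ as above, with $g'(0)=0$ and $0<g'\le1$ on $(0,1]$. The point $(0,g(0))$ is efficient for $\Theta$, and (4.3) gives $1+M_0(\delta)\ge1/g'(\delta)$ for $0<\delta<1$. This can grow as fast as we please.

## Conclusion

For separable problems and cones with a bounded base, compactness is needed only to handle countably many dilations of the cone. For separable closed convex sets in Banach spaces, it is needed only for a meagre set of rank-one perturbations of the criteria. These results do not decide whether a prescribed cone is exceptional for a prescribed set, and for that purpose the earlier density theorems are still required. We also do not know whether the logarithmic factor in Corollary 4.3 can be removed.
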